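\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\MC}{\ensuremath{\mathrm{MC}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\NPc}[1]{\ensuremath{\mathsf{NP}\langle #1\rangle}}
\newcommand{\tuple}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\Sub}{\mathrm{Sub}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{examples}{Examples}

\begin{document}

\title{\Large\bf Positive Equality-free Model Checking:\\ Finitely Bounded Homogeneous Structures\\ of Arity Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

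\begin{abstract}
Over a fixed finite structure, model checking positive equality-free first-order logic is in \Logspace\ or is complete for \NP, \coNP\ or \Pspace. We determine how far this tetrachotomy extends, by arity, among finitely bounded homogeneous structures. It holds for all those of arity at most two, and for all their first-order expansions. In arity three we construct, for each language $L$ in \Pspace, a finitely bounded homogeneous structure whose problem is complete for the closure of $L$ under nondeterministic polynomial-time conjunctive reductions. Thus every $\Sigma^p_k$ and $\Pi^p_k$ with $k\geq 1$ occurs in arity three and, unless $\NP=\Pspace$, so do infinitely many different complexities.
\end{abstract}

\section{Introduction}

Fix a relational structure $B$. Each fragment of first-order logic then has a \emph{model checking problem}, which is to decide whether a given sentence of the fragment is true in $B$. The fragments built from $\{\exists,\wedge\}$ and from $\{\exists,\forall,\wedge\}$ yield the constraint satisfaction problem (CSP) of $B$ and its quantified version. Our subject is the \emph{positive equality-free} fragment, built from $\{\exists,\forall,\wedge,\vee\}$, whose problem we denote $\MC(B)$.

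Martin \cite{Martin} proved that, for digraphs with at most three vertices, this problem is in \Logspace, \NP-complete, \coNP-complete or \Pspace-complete, and set the goal of extending this \emph{tetrachotomy}. Madelaine and Martin extended it to all structures of size three \cite{MMthree} and then to all finite structures \cite{MMtetra}. Bodirsky, Kozik, Madelaine, Martin and Wrona \cite{Direttissima} took it to infinite domains. They showed that the lower bounds and the \Logspace\ algorithm depend only on whether quantifier prefixes distribute over $\wedge$ and $\vee$, and so apply to every structure. The difficulty lies in membership of \NP\ and \coNP. They overcame it for equality languages, temporal languages and first-order expansions of the random graph, and in each case found the same four complexities.

These three families are defined over \emph{finitely bounded homogeneous} structures, which are the standard setting for infinite-domain CSPs. In the wider class of $\omega$-categorical structures, even the CSP may be complete for any level of the polynomial hierarchy \cite{BodirskyGrohe,GuzmanRydval}. Over a finitely bounded homogeneous structure, however, existential sentences can be decided in \NP\ and all sentences in \Pspace, just as in the finite case. One might therefore expect the tetrachotomy to persist.

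In this paper we show that the answer depends on arity. Firstly, in Section~\ref{sec:two}, we prove the tetrachotomy for every first-order expansion of a finitely bounded homogeneous structure of arity at most two. This includes the tetrachotomies of \cite{Direttissima} for equality languages and the random graph, though it does not cover arbitrary reducts. Secondly, in Section~\ref{sec:three}, we construct finitely bounded homogeneous structures of arity three that are complete for the nondeterministic closure of any prescribed language in \Pspace. Together with their duals and \Logspace, these account for all the complexities that finitely bounded homogeneous structures of any arity can have. Provided $\NP\neq\Pspace$, three is therefore the least arity at which the tetrachotomy fails.

The examples are themselves homogeneous, so the input sentence may mention every relation used to build them. This is the main obstacle in their construction. They must simulate an alternating machine, yet if a sentence could detect a choice between two incomparable moves of the universal player, the problem would be \Pspace-complete. We arrange that the simulation is only a threat, which need never be carried out against correct play.

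\section{Preliminaries}

Structures are countable and have finite relational signatures. The \emph{arity} of a structure is the largest arity of its relations. A \emph{formula} is positive and equality-free unless we say otherwise; we permit the constants true and false, which may be simplified away. Inputs to $\MC(B)$ are taken in prenex form $\pi\theta$, with quantifier prefix $\pi$. We view evaluation as the usual game between Existential (she) and Universal (he). Completeness is under polynomial-time many-one reductions. If $\overline B$ is $B$ with every relation complemented, then de Morgan's laws make $\MC(\overline B)$ equivalent to the complement of $\MC(B)$. We refer to this as \emph{duality} \cite{Martin}.

A structure $A$ is \emph{homogeneous} if every isomorphism between its finite substructures extends to an automorphism. It then has finitely many orbits of $n$-tuples for each $n$. Moreover, if a one-point extension of a finite substructure embeds in $A$, then it embeds so as to fix that substructure. We call $A$ \emph{finitely bounded} if, for some \emph{bound} $k$, a finite structure embeds in $A$ whenever all its substructures of size at most $k$ do. A \emph{first-order expansion} of $A$ adds finitely many relations (perhaps none) that are definable in full first-order logic. If $B$ is such an expansion of a finitely bounded homogeneous $A$, then $\MC(B)$ is in \Pspace, since the players need only name the isomorphism type of the tuple chosen so far.

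For a language $L$, let $\NPc{L}$ consist of the languages $L'$ with a reduction of the following kind. A nondeterministic polynomial-time machine, on each branch, either rejects or outputs a possibly empty list of words; and an input is in $L'$ iff some branch outputs a list all of whose words are in $L$. These reductions compose. We have $\NPc{\emptyset}=\NP$. If $L$ is $\Pi^p_k$-complete then $\NPc{L}=\Sigma^p_{k+1}$, and if $L$ is \Pspace-complete then $\NPc{L}=\Pspace$.

Following \cite{Direttissima}, we say that \emph{$\wedge$ breaks} on $B$ if there are true sentences $\pi\theta_1$ and $\pi\theta_2$ with $\pi(\theta_1\wedge\theta_2)$ false. Dually, \emph{$\vee$ breaks} if there are false sentences $\pi\theta_1$ and $\pi\theta_2$ with $\pi(\theta_1\vee\theta_2)$ true. It makes no difference whether $\theta_1$ and $\theta_2$ are required to be quantifier-free, since their quantifiers may be renamed apart and appended to $\pi$. The next result is Lemmas~4 and~5 of \cite{Direttissima}. We recall the proof because we shall reuse it.

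\begin{proposition}\label{prop:break}
If neither connective breaks on $B$, then $\MC(B)$ is in \Logspace. It is \NP-hard if $\wedge$ breaks, \coNP-hard if $\vee$ breaks, and \Pspace-hard if both break.
\end{proposition}
\begin{proof}
If neither breaks, the prefix may be distributed down to the atoms. After vacuous quantifiers are deleted, the value of each quantified atom is found in a finite table. The resulting boolean sentence is evaluated in \Logspace\ \cite{Lynch}.

Suppose $\pi,\theta_1,\theta_2$ break $\wedge$. For each of the six monotone boolean functions $g$ of two arguments, $\pi\, g(\theta_1,\theta_2)$ has the truth value $g(1,0)\vee g(0,1)$. Hence, in a sentence where only boolean variables are negated, a boolean quantifier $\exists p$ may be replaced by a fresh copy of $\pi$, with $p$ and $\neg p$ replaced by $\theta_1$ and $\theta_2$. If $\pi,\theta_1,\theta_2$ break $\vee$, the value is $g(1,0)\wedge g(0,1)$, and we may likewise replace $\forall p$. All three hardness claims follow.
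\end{proof}

The following adapts an argument of Bodirsky, Hermann and Richoux \cite{BHR} for existential positive logic.

\begin{lemma}\label{lem:closure}
If $\wedge$ breaks on $B$ and $\vee$ does not, then $\MC(B)$ is complete for $\NPc{\MC(B)}$.
\end{lemma}
\begin{proof}
Take a machine witnessing $L'\in\NPc{\MC(B)}$. It may conjoin its list into one sentence $\pi\theta$. By adding vacuous quantifiers, we may assume that $\pi$ is an alternating prefix depending only on the length of the input. Since $\vee$ does not break, $\pi\theta$ is true iff $\pi\bigwedge T$ is true for some set $T$ of atoms that propositionally implies $\theta$. Let the machine guess such a $T$ and output that instead.

Let $\alpha_1,\ldots,\alpha_m$ be the polynomially many atoms over the variables of $\pi$. Cook's theorem provides a CNF $\gamma(p_1,\ldots,p_m,\tuple r)$ such that $\exists\tuple r\,\gamma$ holds iff $\{\alpha_j:p_j=1\}$ is a possible output. The input is then in $L'$ iff
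\[
B\models\exists\tuple p\,\exists\tuple r\,\Big(\gamma\wedge\pi\bigwedge_j(\neg p_j\vee\alpha_j)\Big).
\]
Now remove the boolean quantifiers as in Proposition~\ref{prop:break}.
\end{proof}

\section{Structures of arity two}\label{sec:two}

Throughout this section, $A$ is a finitely bounded homogeneous structure of arity at most two, with bound $k\geq3$, and $B$ is a first-order expansion of $A$. The relations added in $B$ may have any arity.

\begin{theorem}[Tetrachotomy]\label{thm:two}
Let $B$ be a first-order expansion of a finitely bounded homogeneous structure of arity at most two. Then $\MC(B)$ is in \Logspace\ if neither connective breaks, is \NP-complete if only $\wedge$ breaks, is \coNP-complete if only $\vee$ breaks, and is \Pspace-complete if both break.
\end{theorem}

\begin{examples}
The theorem applies to all first-order expansions of the generic $K_n$-free graphs, the generic partial order, the random tournament and the dense local order.
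\end{examples}

As $\overline B$ is a first-order expansion of $\overline A$, the theorem follows from Proposition~\ref{prop:break}, duality and the next result.

\begin{proposition}\label{prop:np}
If $\vee$ does not break on $B$, then $\MC(B)$ is in \NP.
\end{proposition}

For the rest of the section we assume that $\vee$ does not break. Our certificates will be \emph{patterns}, which assign an orbit of pairs of $A$ to each ordered pair from a finite set of indices. Tuples with the same pattern lie in the same orbit, since $A$ is homogeneous of arity at most two. Furthermore,
\begin{itemize}
\item[$(\dag)$] a pattern is realised by a tuple of $A$ iff its restrictions to at most $k$ indices are all realised.
\end{itemize}
Indeed, the restrictions to three indices ensure that we may consistently identify those indices that are declared equal, and finite boundedness applies to the resulting structure.

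\subsection{Optimal plays}

For tuples of equal length, write $\tuple a\leq\tuple b$ if every formula true of $\tuple a$ in $B$ is true of $\tuple b$, and $\tuple a\equiv\tuple b$ if also $\tuple b\leq\tuple a$. These relations depend only on orbits and pass to corresponding subtuples. There are finitely many inequivalent formulas in given free variables, so there is a formula $\varphi_{\tuple a}$ that holds of precisely those $\tuple b\geq\tuple a$. We also have that
\begin{itemize}
\item[$(\ddag)$] if $\tuple a\leq\tuple b$, then for each $b$ there is an $a$ with $\tuple aa\leq\tuple bb$.
\end{itemize}
To see this, let $\psi$ be the disjunction of the formulas false of $\tuple bb$. With its last variable universally quantified, $\psi$ is false of $\tuple b$, and hence of $\tuple a$.

An element $a$ is \emph{least over} $\tuple a$ if $\tuple aa\leq\tuple aa'$ for all $a'$. It is \emph{least} if it is least over the empty tuple.

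A \emph{play} is a tuple in which each position is marked existential or universal; the marks form its prefix $\pi$. A \emph{subplay} is a subsequence with its marks. We write $\tuple aa^\exists$ and $\tuple aa^\forall$ for the extensions of a play by one position, and we compare plays only when they have the same prefix. A play $\tuple a$ is \emph{forcible} if $B\models\pi\varphi_{\tuple a}$. It is \emph{optimal} if, in addition, every forcible $\tuple b\geq\tuple a$ satisfies $\tuple b\equiv\tuple a$. Every forcible play lies below an optimal one, as there are finitely many orbits.

\begin{lemma}\label{lem:plays}
\mbox{}
\begin{itemize}
\item[$(i)$] For any formula $\theta$, the sentence $\pi\theta$ is true iff $\theta$ holds of some forcible play with prefix $\pi$, iff it holds of some optimal one.
\item[$(ii)$] Subplays of forcible plays, and plays below forcible plays, are forcible.
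\item[$(iii)$] If $\tuple a$ is forcible, then $\tuple aa^\exists$ is forcible for every $a$, and $\tuple aa^\forall$ is forcible for some $a$.
\item[$(iv)$] If $\tuple a$ is optimal and $\tuple aa^\forall$ is forcible, then $a$ is least over $\tuple a$.
\item[$(v)$] Initial segments of optimal plays are optimal.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$. The formula $\theta$ is equivalent to the finite disjunction of the $\varphi_{\tuple a}$ with $\tuple a$ satisfying $\theta$, and $\pi$ distributes over this disjunction.

$(ii)$. In either case the formula of the new play is implied by that of the old.

$(iii)$. The first claim holds because $\varphi_{\tuple a}$ implies $\exists v\,\varphi_{\tuple aa}$. For the second, $\pi\forall v\,\varphi_{\tuple a}$ is true, so $(i)$ gives a forcible $\tuple bb^\forall$ with $\tuple a\leq\tuple b$. Now apply $(\ddag)$ and $(ii)$.

$(iv)$ and $(v)$. Let $\tuple aa^Q$ be forcible, where $Q$ is a quantifier. By $(i)$, some optimal $\tuple d$ satisfies $Qv\,\varphi_{\tuple aa}$, and so $\tuple a\leq\tuple d$. For $(iv)$, optimality of $\tuple a$ gives $\tuple a\equiv\tuple d$, so $\tuple a$ satisfies $\forall v\,\varphi_{\tuple aa}$, as required. For $(v)$, use $(iii)$ to choose $d$ with $\tuple dd^Q$ forcible and $\tuple aa\leq\tuple dd$. If $\tuple aa^Q$ is optimal, it follows that $\tuple a\equiv\tuple d$, and $\tuple a$ is optimal.
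\end{proof}

The empty play is optimal, so there is a least element $u$. We call $u$ a \emph{weak $\forall$-canon}, after the $\forall$-canons of \cite{Martin}, if
\[
(*)\qquad B\models\rho\,\psi(u,\tuple z,u)\quad\Longrightarrow\quad B\models\rho\,\forall y\,\psi(u,\tuple z,y)
\]
for every formula $\psi$ and every prefix $\rho$ on $\tuple z$. In that case the universal variables of an input may be instantiated as $u$ one at a time, from the innermost outwards. What remains is an existential sentence with parameter $u$, which we decide in \NP\ by guessing a pattern. So we assume from now on that $(*)$ fails for some fixed $\rho$ and $\psi$.

\subsection{Generic plays}

An element $a$ is \emph{generic over} $\tuple a$ if it is least and, for each entry $a_i$ separately, it is distinct from $a_i$ and least over $a_i$. Suppose $a$ and $a'$ are both generic over $\tuple a$. Then $a\equiv a'$ and $a_ia\equiv a_ia'$ for all $i$. Since the relations of $A$ are among those of $B$ and have arity at most two, \emph{$\tuple aa$ and $\tuple aa'$ lie in the same orbit}. Similarly, all pairs $(a,a')$ with $a$ least and $a'$ generic over $a$ lie in one orbit.

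A play is \emph{generic} if each universal entry is generic over the entries before it. This generalises the strategies in \cite{Direttissima} where Universal always picks a new element of a fixed kind. Genericity can be read from the pattern of a play. However, an element that is least over each entry separately need not be least over the whole tuple, and so we need a further condition.

Call a position of a play \emph{anchored} if it is the last position of some optimal subplay, and call the play anchored if all its positions are. Optimal plays are anchored, by Lemma~\ref{lem:plays}$(v)$. A universal position holding a least element is anchored, since it forms an optimal play by itself.

\begin{lemma}\label{lem:step}
Let $\tuple a$ be forcible and anchored. Then there is an $a$ generic over $\tuple a$, and $\tuple aa^\forall$ is forcible for every such $a$.
\end{lemma}
\begin{proof}
By uniqueness of the orbit, it suffices to find one generic $a$ with $\tuple aa^\forall$ forcible. Put $\chi(v):=\rho\,\forall y\,\psi(v,\tuple z,y)$, which is false of $u$. As $u$ is least, $\rho\,\psi(a_i,\tuple z,a_i)$ is true for every entry $a_i$.

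For each $i$ in turn, extend the play by a block $\tuple c^i$ with prefix $\rho$. Choose its universal entries so as to keep the play forcible, and its existential entries according to a winning strategy for $\rho\,\psi(a_i,\tuple z,a_i)$. This is possible by Lemma~\ref{lem:plays}$(iii)$, and it gives $\psi(a_i,\tuple c^i,a_i)$. Finally append a universal entry $a$, again keeping the play forcible.

The subplay $\tuple aa^\forall$ is forcible. Applying Lemma~\ref{lem:plays}$(iv)$ to the empty play, and to an optimal subplay ending at position $i$, we see that $a$ is least, and least over each $a_i$.

Suppose that $a=a_i$. Then the forcible subplay $\tuple a\,\tuple c^i a^\forall$ satisfies $\varphi_{\tuple a}(\tuple v)\wedge\psi(v_i,\tuple z,y)$. So $\pi(\varphi_{\tuple a}(\tuple v)\wedge\chi(v_i))$ is true, and some forcible $\tuple b\geq\tuple a$ has $\chi(b_i)$. Restricting to an optimal subplay of $\tuple a$ ending at $i$, we obtain $b_i\equiv a_i=a\equiv u$. This contradicts the falsity of $\chi(u)$.
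\end{proof}

\begin{lemma}\label{lem:generic}
Every anchored generic play is forcible. For every optimal play $\tuple a$ there is a generic play $\tuple b\equiv\tuple a$.
\end{lemma}
\begin{proof}
Both claims are proved by induction on length. The first follows from Lemmas~\ref{lem:plays}$(iii)$ and~\ref{lem:step}, since initial segments of anchored plays are anchored.

For the second, let $\tuple aa^Q$ be optimal and let $\tuple b\equiv\tuple a$ be generic; both $\tuple a$ and $\tuple b$ are optimal. It suffices to find a forcible generic $\tuple bb^Q\geq\tuple aa^Q$. If $Q$ is $\exists$, take a witness $b$ to $\exists v\,\varphi_{\tuple aa}$ at $\tuple b$. If $Q$ is $\forall$, take $b$ from Lemma~\ref{lem:step}. By $(\ddag)$ there is an $a'$ with $\tuple aa'\leq\tuple bb$, and $\tuple aa\leq\tuple aa'$ by Lemma~\ref{lem:plays}$(iv)$.
\end{proof}

\subsection{Certificates}

We have no efficient test for a position to be anchored. Instead we give a test which guarantees that an anchor can be inserted.

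The \emph{word} of an existential position $i$ of a play $\tuple a$ lists, in order, the orbits of $(a_j,a_i)$ for the universal positions $j<i$. Subwords need not be contiguous. Let $\Sub(s)$ be the set of subwords of $s$ of length at most $k$, as in Simon's congruence \cite{Simon}. A \emph{neutral insertion} turns a word $ws$ into $wcs$, where $c$ is a letter with $\Sub(cs)=\Sub(s)$.

\begin{lemma}\label{lem:insert}
Let $i$ be an existential position of a generic play. Any neutral insertion into its word can be effected by inserting one universal entry into the play, in such a way that the play remains generic.
\end{lemma}
\begin{proof}
Let $ws$ become $wcs$. The suffix $s$ is non-empty, as it contains $c$. Place a new universal position $j$ immediately before the position giving the first letter of $s$. Consider the index set consisting of $j$, $i$, all positions before $j$ and all universal positions after $j$. Give the old indices their existing pattern. Extend it by declaring that $j$ is generic over the earlier entries, that the later universal entries are generic over $j$, and that $(j,i)$ has orbit $c$.

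Take at most $k$ of these indices, including $j$. The universal ones lying from $j$ up to $i$ spell a subword of $cs$. Replace them by positions spelling the same subword in $s$. Their orbits with $i$ are unchanged by this choice, and their orbits with one another and with the remaining indices are unchanged by genericity. So the restricted pattern is realised in the old play.

By $(\dag)$ the whole pattern is realised, and by homogeneity it is realised with the old indices at their old entries. This provides the entry for $j$. Genericity asks nothing of its relations with the later existential entries.
\end{proof}

If position $i$ has word $w$, its \emph{profile} is the following word, again over a finite alphabet. It begins with a special head symbol recording the orbit of $a_i$ and the set $\Sub(w)$. Then, for each letter $c$ of $w$ in order, it has the symbol $(c,\Sub(s))$, where $s$ is the part of $w$ after that letter.

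\begin{lemma}\label{lem:profile}
Let two positions have words $w$ and $w'$. If the profile of the first is a subword of the profile of the second, then $w'$ arises from $w$ by neutral insertions.
\end{lemma}
\begin{proof}
Fix a matching of the first profile into the second; it pairs the two heads. Let $b$ be a maximal non-empty block of unmatched letters of $w'$, and let $s'$ be the suffix following it. The matched symbol just before $b$ shows that $\Sub(bs')=\Sub(s)$, where $s$ is the suffix of $w$ following the partner of that symbol. In particular $s$ is non-empty, and its first letter is matched with that of $s'$. These letters carry the same profile symbol, which determines both $\Sub(s)$ and $\Sub(s')$. Hence $\Sub(bs')=\Sub(s')$, and $\Sub$ takes this same value on all suffixes in between. So the unmatched letters may be inserted neutrally, from right to left.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
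Let $\mathcal E$ be the set of profiles of the last positions of those optimal generic plays that end existentially. By Higman's lemma \cite{Higman}, any set of words over a finite alphabet has finitely many subword-minimal members. Let $\mathcal M$ be the set of minimal members of $\mathcal E$.

On input $\pi\theta$, guess a pattern on the variables. Accept if it is realised by a generic play that satisfies $\theta$ and in which the profile of every existential position has a subword in $\mathcal M$. Using $(\dag)$ and finite tables depending only on $B$, this is checked in polynomial time.

If $\pi\theta$ is true, then $\theta$ holds of an optimal generic play, by Lemmas~\ref{lem:plays}$(i)$ and~\ref{lem:generic}. All its profiles are in $\mathcal E$, by Lemma~\ref{lem:plays}$(v)$, so its pattern is accepted.

Conversely, let $\tuple a$ realise an accepted pattern. Consider an existential position $i$, followed by $m$ universal positions. Choose an optimal generic play $\tuple c$, with last entry $x$ existential, such that the profile of $x$ is a subword of that of $i$. Append $m$ generic universal entries to $\tuple c$, using Lemma~\ref{lem:step}. Then insert universal entries, using Lemmas~\ref{lem:insert} and~\ref{lem:profile}, until $x$ has the same word as $i$. We obtain a generic play $\tuple d^i$ that has $\tuple c$ as a subplay and has no other existential positions. Its universal entries together with $x$ have the same pattern as the universal entries of $\tuple a$ together with $a_i$. After applying an automorphism, we may assume that they are the same elements.

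Now, for every $i$, insert into $\tuple a$ the existential positions of $\tuple d^i$ other than its last. Keep them in order, and put each in the same gap between universal positions as in $\tuple d^i$, ahead of the original positions in that gap. The enlarged play is generic, because genericity concerns only pairs whose later member is universal, and each such pair occurs in $\tuple a$ or in some $\tuple d^i$. It is anchored, because each existential position ends a copy of an initial segment of an optimal play. By Lemma~\ref{lem:generic} it is forcible. Hence so is its subplay $\tuple a$, and $\pi\theta$ is true.
\end{proof}

\section{Structures of arity three}\label{sec:three}

In the last proof, anchors could be added independently because Universal's move has no say about a \emph{pair} of earlier elements. With a ternary relation it does, and we use this to force Existential's elements into the shape of a single machine tape.

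\begin{theorem}\label{thm:three}
For every $L\in\Pspace$ there is a finitely bounded homogeneous structure $B_L$ of arity three such that $\MC(B_L)$ is complete for $\NPc{L}$.
\end{theorem}

The idea is as follows. Existential lays out a tape and answers successive moves of Universal with a chain of elements, each of which she declares \emph{bold} or \emph{timid}. A timid chain has to stop short of a deadline set by the length of the tape. A bold chain may go on, but Universal may challenge it to simulate a machine for $L$. Every atom that could reveal the simulation is true of timid elements anyway, so a successful challenge gives away nothing that she could not have had by being timid.

\subsection{A game for $L$}

Let $L\subseteq\{0,1\}^*$ be in \Pspace, which equals alternating polynomial time \cite{CKS}. Put $\Sigma:=\{0,1,\#,\star,\rhd,\lhd\}$. Take an alternating machine for $L$ with one two-way infinite tape, normalised as follows. It starts on a cell marked $\star$, takes as input the maximal block $v$ of $0$s and $1$s immediately to the right, and treats all other initial content as blank. Each step is determined by a bit $\beta$ chosen by Universal, followed by a bit $\varepsilon$ chosen by Existential. The machine is clocked so that every branch reaches its verdict after exactly $q(|v|)$ steps, on the starting cell, and thereafter stays still. Here $q(n)>n$, and $q$ is polynomially bounded and computable in time polynomial in $n$.

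Let $\Gamma\supseteq\Sigma$ be the set of cell contents, each a tape symbol possibly accompanied by a state. We regard $\star$ as carrying the initial state, and we assume there is a single accepting content $\mathsf{acc}$. A step of the machine is given by a local rule $f:\Gamma^3\times\{0,1\}^2\rightarrow\Gamma$.

The \emph{game on} a word $w\in\Sigma^{2t+1}$ has $t$ rounds. In each, the players choose $\beta$ and then $\varepsilon$, and the current word $\gamma_0\cdots\gamma_{m+2}$ is replaced by the word with symbols
\[
f(\gamma_i,\gamma_{i+1},\gamma_{i+2},\beta,\varepsilon)\qquad(0\leq i\leq m).
\]
The one symbol left at the end is the \emph{outcome}, and Existential wins if it is $\mathsf{acc}$. Call $w$ \emph{good} if she has a winning strategy, and \emph{bad} otherwise, in which case Universal has one.

Suppose that $w$ ends in $\lhd$ and has at most one $\star$. The outcome is then the content of the middle cell after $t$ steps of the machine. Hence
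\begin{itemize}
\item[$(\S)$] $w$ is good iff its middle letter is $\star$ and the block $v$ following it satisfies $q(|v|)\leq t$ and $v\in L$.
\end{itemize}
Finally, we introduce a null value $\circ$, and let $f$ return $\circ$ whenever any argument is $\circ$.

\subsection{The structure $B_L$}

Consider structures whose elements are split into two sorts $X$ and $U$, and which carry the following data.
\begin{itemize}
\item Each $z\in X$ has one \emph{letter} $\lambda(z)\in\Sigma$, is either bold or timid, and has a value $\varepsilon(z)\in\{0,1,\circ\}$.
\item Each $(z,a)\in X^2$ has a value $\tau(z,a)\in\Gamma\cup\{\circ\}$.
\item There are relations $S,M,C,K\subseteq X^2$, relations $J_0,J_1\subseteq X\times U$, a relation $P\subseteq X\times U\times X$, and two \emph{guards} $G\subseteq U\times X\times X$ and $G'\subseteq U\times U\times X$.
\end{itemize}
We present the data relationally, with a relation for each sort, each letter, timidity, and each value of $\varepsilon$ and $\tau$ other than $\circ$. Put $\beta(x,y):=i$ if $J_i(x,y)$ holds and $J_{1-i}(x,y)$ does not. If both or neither hold, put $\beta(x,y):=\circ$.

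Informally, $S$ is the successor relation on cells and $M(z,a)$ says that the configuration $z$ uses the cell $a$. The atom $P(x,y,z)$ says that $z$ follows $x$ after Universal's move $y$. The relation $C$ marks the cells at which the content $\tau(z,a)$ is prescribed, and $K$ marks the right-hand end of the shrinking word.

Say that $z$ \emph{answers} $(x,y)$ if $P(x,y,z)$ and $G(y,x,x)$. In this situation, a set $W\subseteq X$ is \emph{watched} if $M(z,a)$ for all $a\in W$, and $G(y,a,b)$ for all $a,b\in W\cup\{x\}$. Let $\mathcal F$ be the class of finite structures that obey the following rules.
\begin{itemize}
\item[(R0)] If $z$ is timid, then $\varepsilon(z)=\circ$, every $\tau(z,a)$ is $\circ$, and no $J_i(z,y)$ holds.
\item[(R1)] If $z$ answers both $(x,y)$ and $(x',y')$, and $G(y,x,x')$ and $G'(y,y',x)$ hold, then $x=x'$ and $y=y'$.
\item[(R2)] Suppose $z$ answers $(x,y)$ and $\lambda(z)=\rhd$.
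\begin{itemize}
\item[(a)] Within any watched set, at most one element has letter $\rhd$, at most one has letter $\star$, each has at most one $S$-successor, and those with letter $\lhd$ have none.
\item[(b)] If $\{a\}$ is watched, then $C(z,a)$ holds, $K(z,a)$ holds if $\lambda(a)=\lhd$, and $\tau(z,a)=\lambda(a)$ if $z$ is bold.
\end{itemize}
\item[(R3)] Suppose $z$ answers $(x,y)$ and $\lambda(z)\neq\rhd$.
\begin{itemize}
\item[(a)] If $z$ is bold, then $x$ is bold, and $\varepsilon(z)=\circ$ iff $\beta(x,y)=\circ$.
\item[(b)] Suppose $\{a,b,c\}$ is watched and $S(a,b)$, $S(b,c)$, $C(x,a)$, $C(x,b)$ and $C(x,c)$ hold. Then $C(z,a)$ holds, $K(z,a)$ holds if $K(x,c)$ does, and
\[
\tau(z,a)=f\big(\tau(x,a),\tau(x,b),\tau(x,c),\beta(x,y),\varepsilon(z)\big).
\]
\end{itemize}
\item[(R4)] If $K(z,a)$ and $\lambda(a)=\rhd$, then $z$ is bold and $\tau(z,a)\in\{\circ,\mathsf{acc}\}$.
\end{itemize}

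Any violation of a rule is witnessed by at most six elements, every two of which occur together in a tuple of some relation. This is clear for (R0) and (R4). In (R1)--(R3), the relations $P$ and $M$ join $z$ to all the other elements, and the guards join those to one another. Consequently, if two members of $\mathcal F$ are glued along a common substructure with no new tuples, the result is in $\mathcal F$. By Fra\"{\i}ss\'e's theorem (see \cite{Hodges}) there is a countable homogeneous structure $A_L$ whose finite substructures are, up to isomorphism, the members of $\mathcal F$. It is finitely bounded, with bound six.

The structure $B_L$ has the same domain as $A_L$, and the following relations:
\begin{itemize}
\item the six letters, timidity, $S$, $M$ and $P$;
\item the complements of $C$, $K$, $G$ and $G'$;
\item for $i\in\{0,1\}$ and $\gamma\in\Gamma$, the relations ``$z$ is timid or $\varepsilon(z)=i$'', ``$z$ is timid or $J_i(z,y)$'' and ``$z$ is timid or $\tau(z,a)=\gamma$''.
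\end{itemize}
This defines the relations on correctly sorted tuples. A tuple with an element of $U$ in an $X$-place is excluded from the relation, and every other wrongly sorted tuple is included.

The relations of $A_L$ and $B_L$ are boolean combinations of one another's atoms; in particular, $X$ is the set of elements that have a letter. Therefore $B_L$ is also homogeneous and finitely bounded, and it has arity three.

Replacing an element of $U$ by an element of $X$ never takes a tuple out of a relation of $B_L$. By positivity, we may therefore assume that Existential always plays in $X$ and Universal in $U$. (This is the canon argument of \cite{Martin}, in the relativised form of \cite{MMtetra}.) The wrongly sorted atoms of an input now have constant truth values, and we replace them by these.

\subsection{Diagrams}

A \emph{diagram} for a prefix $\pi$ is a structure $D\in\mathcal F$ with a surjective assignment of the variables of $\pi$ to its elements. Existential variables go to $X$, and universal variables go injectively to $U$. The elements are ordered by their first occurrence in $\pi$. We require that, among correctly sorted tuples whose latest element is in $U$, the guards hold always and $P$ never.

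If $P(x,y,z)$ holds with $x<y$, we call $(x,y)$ the \emph{parent} of $z$. Then $y<z$, and $z$ answers $(x,y)$. The parent is unique: given two, $(x,y)$ and $(x',y')$ with $y'\leq y$, the guards in (R1) hold.

A \emph{root} is an element $r$ with letter $\rhd$ that has a parent $(x,y)$. The set $W(r):=\{a<y:M(r,a)\}$ is watched. By (R2a) it contains at most one $S$-walk $a_0,\ldots,a_{2t}$ from an element with letter $\rhd$ to one with letter $\lhd$. If there is one, we call it the \emph{tape} of $r$, and we call it good or bad according to the word that it spells. Note that $(\S)$ applies to this word.

A root \emph{descends} from itself at depth $0$. A non-root with parent $(x,y)$ descends from $r$ at depth $d+1$ if $x$ descends from $r$ at depth $d$. The \emph{history} of a root is empty, and that of such a non-root $z$ is the history of $x$ followed by $(\beta(x,y),\varepsilon(z))$. None of these notions, for a given element, is affected by later elements.

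A diagram is \emph{tidy} if no guard tuple has its latest element in $X$, and $C(z,a)$ and $K(z,a)$ hold only when demanded by (R2b) or (R3b). In a tidy diagram, $z$ answers only its parent $(x,y)$, and the watched sets are the subsets of $\{a<y:M(z,a)\}$.

\begin{lemma}\label{lem:shape}
Let $C(z,a)$ hold in a tidy diagram. Then $z$ descends from a root $r$, at some depth $d$, and there is a unique $S$-walk $a=a_0,\ldots,a_{2d}$ in $W(r)$. If $K(z,a)$, then $\lambda(a_{2d})=\lhd$. If $z$ is bold, then $\tau(z,a)$ is the outcome of the game on $\lambda(a_0)\cdots\lambda(a_{2d})$ with the history of $z$ as its moves.
\end{lemma}
\begin{proof}
We use induction along the order. For a root, apply (R2b). Otherwise $C(z,a)$ is demanded by (R3b), for the parent $(x,y)$ and some $b$ and $c$. The inductive hypothesis for $x$ gives walks from $a$, $b$ and $c$ in $W(r)$. As successors in $W(r)$ are unique, so are $b$ and $c$, and these walks are the three consecutive windows of a single walk from $a$ with two more steps. The remaining claims follow from (R3), noting that $x$ is bold if $z$ is.
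\end{proof}

Call $z$ \emph{due} if $K(z,a)$ for some $a$ with letter $\rhd$. In a tidy diagram $K\subseteq C$, so a due element descends at some depth $t$ from a root with a tape of $2t+1$ cells. A diagram is \emph{legal} if
\begin{itemize}
\item it is tidy,
\item no $J_i(x,y)$ holds with $x<y$, and
\item every due element descends from a root with a good tape.
\end{itemize}
Atoms of $B_L$ are evaluated in a diagram through their definitions above.

\begin{proposition}\label{prop:legal}
Let $\theta$ be quantifier-free. Then $B_L\models\pi\theta$ iff $\theta$ holds in some legal diagram for $\pi$.
\end{proposition}
\begin{proof}
(Forwards.) Let Existential follow a winning strategy. We describe replies for Universal under which the elements played always form a diagram. Call an element \emph{doomed} if it descends from a root with a bad tape, and fix a winning strategy for Universal on each bad word.

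At each turn, he plays a new element $y$ that lies in every possible guard tuple over the elements played so far, and in no tuple of $P$. He also \emph{challenges} each bold doomed $x$ whose depth is less than $t$, where the tape concerned has $2t+1$ cells. That is, he sets $J_i(x,y)$ for the bit $i$ that his strategy prescribes after the history of $x$. This makes sense inductively. By (R3a) the elements on the branch from the root to $x$ are bold, so they were challenged, and the history of $x$ consists of bits and conforms to his strategy. He puts $y$ in no other tuple of $J_0$ or $J_1$.

Such a $y$ exists in $A_L$. Indeed, (R0) is respected, (R4) does not concern $y$, and an element of $U$ can take part in a violation of (R1)--(R3) only if it lies in a tuple of $P$.

The game ends in a diagram satisfying $\theta$. We make this diagram legal in two steps. Neither step falsifies any atom of $B_L$, so $\theta$ remains true.

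First we tidy it. Delete the guard tuples whose latest element is in $X$. Then, proceeding along the order, keep only those tuples of $C$ and $K$ that are still demanded. No new instance of a premise arises, and the conclusions of the surviving instances are retained, so the result is in $\mathcal F$. Now no doomed element $z$ is due. For otherwise $z$ would be bold by (R4), and by Lemma~\ref{lem:shape} its value $\tau(z,a)$ at the first cell of the tape would be the outcome of a game won by Universal. This is neither $\circ$ nor $\mathsf{acc}$, contrary to (R4).

Second, we make every doomed element timid, resetting its data as (R0) requires. Rules (R1) and (R2) persist, and (R4) persists because no doomed element is due. In (R3), $z$ is doomed iff $x$ is. If neither is, nothing has changed. If both are, then (R3a) is vacuous and both sides of the equation in (R3b) are $\circ$. So we still have a tidy diagram. All challenges have been erased and every due element has a good tape, so the diagram is legal.

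(Backwards.) Let $D$ be a legal diagram satisfying $\theta$, and fix a winning strategy for Existential on each good word. In the course of the game she defines a map $h$ from $D$ to $A_L$ that is injective on $X$. For $y\in U$, the element $h(y)$ is whatever Universal plays; it may repeat an earlier move. For each variable assigned to $z\in X$, she plays $h(z)$.

At the first such variable she chooses $h(z)$ to be a new element, as follows. In the relations of $A_L$, the tuples that contain $h(z)$ and otherwise only elements already played are the images of the tuples of $D$ with latest element $z$. In particular, none is a guard tuple. She makes one exception, when $z$ is a bold non-root with a parent $(x,y)$.
\begin{itemize}
\item If $\beta(h(x),h(y))=\circ$, she sets $\varepsilon(h(z)):=\circ$. Otherwise she chooses a bit. If $z$ descends from a root with a good tape of $2t+1$ cells, at depth at most $t$, and all the actual values of $\beta$ along its branch are bits, then she takes the bit prescribed by her strategy. In all other cases she takes $0$.
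\item For each $a$ with $C(z,a)$ in $D$, she defines $\tau(h(z),h(a))$ by the equation in (R3b), using the actual values in $A_L$. The elements $b$ and $c$ exist by tidiness, and are unique as in Lemma~\ref{lem:shape}.
\end{itemize}

To see that $h(z)$ exists, we check that this extension is in $\mathcal F$. Rule (R0) is inherited from $D$. In (R1)--(R3), every role other than that of the answering element requires membership of a guard tuple, so $h(z)$ can take only that role.

Suppose $h(z)$ answers $(h(x),h(y))$, where $P(x,y,z)$ holds in $D$. If $y<x$, then $h(y)$ was present when $h(x)$ was chosen, and $G(h(y),h(x),h(x))$ is false. So $x<y$, and $(x,y)$ is the parent of $z$. This proves (R1). For the same reason, an element $h(a)$ can be watched only if $a<y$, and so every watched set is the image of a watched set in $D$. Thus every instance of a premise of (R2) or (R3) comes from one in $D$. Its conclusion is either copied from $D$ or ensured by the exception.

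For (R4), the relation $K$ is copied from $D$, where $K(z',a)$ implies $a<z'$. So we need only consider $K(h(z),h(a))$ with $z$ due and $a$ the first cell of the tape. Then $z$ is bold, as are the earlier elements on its branch, and the tape is good. By the induction in Lemma~\ref{lem:shape}, $\tau(h(z),h(a))$ is the outcome of the game on this tape with the actual values of $\beta$ and $\varepsilon$ along the branch. The outcome is $\circ$ if some $\beta$ was $\circ$, and otherwise it is $\mathsf{acc}$, since she followed her strategy.

It remains to see that $h$ preserves each atom of $B_L$ that is true in $D$. If the latest element of the atom is in $U$, then by legality it has the form ``$x$ is timid or $J_i(x,y)$'' with $x$ timid, and so it is preserved. If the latest element is in $X$, the atom is preserved by construction, unless it concerns one of the exceptional values. But these values belong to a bold $z$ and are all $\circ$ in $D$, by (R3), since $\beta(x,y)=\circ$ there. So no atom concerning them is true in $D$. Hence $\theta$ holds at the end of the game.
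\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
On input $\pi\theta$, guess a diagram that satisfies $\theta$. Membership of $\mathcal F$ and the first two conditions of legality are checked in polynomial time. For each due element, check the conditions in $(\S)$ other than $v\in L$, and output $v$. By Proposition~\ref{prop:legal}, this shows that $\MC(B_L)\in\NPc{L}$.

Next we reduce $L$ to $\MC(B_L)$. Given $v$, put $t:=q(|v|)$ and
\[
w=w_0\cdots w_{2t}:=\rhd\ \#^{t-1}\star v\ \#^{t-1-|v|}\ \lhd.
\]
By $(\S)$, $w$ is good iff $v\in L$. Consider the sentence with prefix
\[
\exists a_0\ldots\exists a_{2t}\ \forall y_0\exists z_0\ldots\forall y_t\exists z_t
\]
whose quantifier-free part is the conjunction of the following atoms, where $z_{-1}$ means $a_0$:
\[
\begin{array}{lll}
\lambda(a_i)=w_i, & S(a_i,a_{i+1})\ \ (i<2t), & M(z_j,a_i),\\[2pt]
\lambda(z_0)=\rhd, & \lambda(z_j)=\#\ \ (j>0), & P(z_{j-1},y_j,z_j),
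\end{array}
\]
for $0\leq i\leq 2t$ and $0\leq j\leq t$.

In a legal diagram satisfying these atoms, $z_j$ has parent $(z_{j-1},y_j)$, and $z_0$ is a root with tape $a_0,\ldots,a_{2t}$. By (R2b), (R3b) and induction on $j$, we have $C(z_j,a_i)$ for $i\leq2(t-j)$, and $K(z_j,a_{2(t-j)})$. So $z_t$ is due, and $w$ is good.

Conversely, suppose $w$ is good. Assign distinct elements to the variables, those in $X$ being bold, with just the listed tuples of $S$, $M$ and $P$. Take the guards, $C$ and $K$ as in a tidy diagram, and leave $J_0$ and $J_1$ empty. Put $\tau(z_0,a_i):=w_i$, and let all other values of $\tau$ and $\varepsilon$ be $\circ$. The rules hold and only $z_t$ is due, so this is a legal diagram. Thus the sentence is true iff $v\in L$.

It follows that $\NPc{\MC(B_L)}=\NPc{L}$. By Proposition~\ref{prop:legal}, $\vee$ does not break on $B_L$. But $\wedge$ does, since some element has letter $0$, some element has letter $1$, and none has both. Lemma~\ref{lem:closure} completes the proof.
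\end{proof}

\begin{corollary}\label{cor:spectrum}
Let $B$ be a finitely bounded homogeneous structure. Then $\MC(B)$ is in \Logspace, or it or its complement is complete for $\NPc{L}$, for some $L\in\Pspace$. Each of these possibilities is attained in arity three. In particular, so is completeness for $\Sigma^p_k$ and for $\Pi^p_k$, for every $k\geq1$.
\end{corollary}
\begin{proof}
If neither or both of the connectives break, use Proposition~\ref{prop:break}. If just one does, use Lemma~\ref{lem:closure} and duality. The complete cases are attained by $B_L$ and $\overline{B_L}$, and \Logspace\ by an infinite set with an empty ternary relation.
\end{proof}

\begin{corollary}\label{cor:ladner}
If $\NP\neq\Pspace$, then finitely bounded homogeneous structures of arity three give infinitely many pairwise inequivalent problems $\MC(B)$, none of which is in \NP, in \coNP\ or \Pspace-complete.
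\end{corollary}
\begin{proof}
We use Sch\"oning's form \cite{Schoening} of Ladner's diagonalisation \cite{Ladner}. Let $\mathcal C_1$ and $\mathcal C_2$ be recursively presentable classes closed under finite variation. If $\emptyset\notin\mathcal C_1$ and $L_0\notin\mathcal C_2$, where $L_0$ is decidable and non-trivial, then some $L_1\notin\mathcal C_1\cup\mathcal C_2$ reduces to $L_0$.

Take $L_0\in\Pspace\setminus\NP$, and put $\mathcal C_1:=\{L\in\Pspace:L_0\in\NPc{L}\}$ and $\mathcal C_2:=\NP$. To present $\mathcal C_1$, range over pairs consisting of a clocked polynomial-space machine and a clocked nondeterministic reduction. On each input, test whether the reduction takes $L_0$ to the language of the machine on all shorter inputs. If it does, answer as the machine does, and otherwise answer according to $L_0$. Each language so obtained is in $\mathcal C_1$, which contains the finite variants of $L_0$, and every member of $\mathcal C_1$ is obtained.

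We get $\NP\subsetneq\NPc{L_1}\subsetneq\NPc{L_0}$, and by iteration a strictly descending chain of classes $\NPc{L_i}$. For $i\geq1$, the problems $\MC(B_{L_i})$ are pairwise inequivalent, and are neither in \NP\ nor \Pspace-complete. Nor are they in \coNP: they are \NP-hard, so that would give $\NP=\coNP$ and put them in \NP.
\end{proof}

\section{Further Work}

Theorem~\ref{thm:two} needs the relations of $A$ to be present in $B$, in order that a generic element be unique up to automorphism. We do not know whether the tetrachotomy holds for all first-order reducts of finitely bounded homogeneous structures of arity two. Also, our \NP\ algorithm depends on a finite set supplied by Higman's lemma. It would be interesting to compute this set, and to decide which connectives break, from a finite description of $B$.

\end{document}
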